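# Knowing Dependencies with Three Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every consistent theory of Public Inspection Logic is true at some world of a model with two values. We ask which complete theories over finitely many constants can be *known*, that is, be true at every world, in a model with three values. We give a full classification. The dependencies must form a matroid, and each of its components must be built by 2-sums from ternary matroids and at most one further matroid. This further matroid is binary or is one of $U_{2,5}$, $U_{3,5}$ and $U_{3,6}$. The same condition, applied to each agent, characterizes common knowledge among finitely many agents.

## 1 Introduction

An agent who does not know the value of a constant may still be able to learn it from the values of others. The Public Inspection Logic (PIL) of van Eijck, Gattinger and Wang [10] describes this with two operators. The formula $Kv(d)$ says that the agent knows the value of $d$, and $[c]\varphi$ says that $\varphi$ holds once the value of $c$ is revealed.

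Their completeness proof uses only two values. As they point out, this works because dependencies need only hold at the actual world. At the other worlds of their canonical model different dependencies hold, so in general the agent does not know which inspections will be informative.

What if she does know? Then the same theory must hold at all worlds, and the number of values matters. Suppose that she does not know $d$, that inspecting $c$ reveals $d$, and that inspecting $d$ does not reveal $c$. Two values suffice to make this true. To make it known we need four, since each of two values of $d$ must split into two values of $c$.

Linear algebra supplies theories that can be known with few values: take a vector space over a small field as the set of worlds, and linear forms as constants. The next example shows that there are others.

**Example 1.** Six chess players meet in a round-robin tournament of five rounds on three boards. One of them files an anonymous complaint. Let $c_i$ be the board at which this player sat in round $i$, as in Table 1. Inspecting one constant leaves two candidates and reveals no other constant. Inspecting two reveals everything. This holds whoever complained, so the organizer knows it in advance. Five linear forms can behave like this only over a field with at least four elements.

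| Player | $c_1$ | $c_2$ | $c_3$ | $c_4$ | $c_5$ |
|---|---|---|---|---|---|
| 1 | 0 | 0 | 0 | 0 | 0 |
| 2 | 0 | 1 | 2 | 2 | 1 |
| 3 | 1 | 0 | 1 | 2 | 2 |
| 4 | 2 | 1 | 0 | 1 | 2 |
| 5 | 2 | 2 | 1 | 0 | 1 |
| 6 | 1 | 2 | 2 | 1 | 0 |

*Table 1. A Tournament Schedule*

We determine all complete theories over finitely many constants that can be known with three values. Their indecomposable parts come from linear algebra over $GF(2)$ or $GF(3)$, with exactly three exceptions. One exception is Example 1, and all three come from a single table with eighteen rows. We also determine how the parts can be combined. Some of the combinations have no linear representation over any field.

## 2 Existing Work

The dependencies at a world satisfy Armstrong's axioms [1], so they form a closure operator $\mathrm{cl}$. Baltag and van Benthem [2] show that every closure operator on a finite set can be made to hold at all rows of a finite table. Their construction uses a number of values that grows with the operator. Database theory has studied bounded domains under the name of Armstrong codes, see [7]. There a dependency that fails only has to fail somewhere in the table.

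The closest results come from secret sharing. Suppose that whenever $d\notin\mathrm{cl}(X)$, *every* value of $d$ remains possible after inspecting $X$. Such tables are the ideal schemes of Brickell and Davenport [6] and the almost affine codes of Simonis and Ashikhmin [17]. With two or three values they yield exactly the binary or the ternary matroids, respectively [3, 13].

The formula $\neg Kv(d)$ asks for less, namely that *two* values remain possible. With two values there is no difference, so our Proposition 1 is essentially known. With three values the difference is real. To our knowledge this case has not been classified before. Table 2 compares the conditions.

| If $d\notin\mathrm{cl}(X)$, inspecting $X$ leaves | Two values | Three values | Source |
|---|---|---|---|
| two values of $d$, with $\mathrm{cl}$ prescribed at one world | all operators | all operators | [10] |
| all values of $d$, with $\mathrm{cl}$ prescribed at all worlds | binary matroids | ternary matroids | [3, 13] |
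| two values of $d$, with $\mathrm{cl}$ prescribed at all worlds | binary matroids | Theorem 1 | this paper |

*Table 2. Comparison of Requirements*

Weakly private secret sharing [4, 5] also treats ignorance in terms of possible values. It prescribes when one distinguished constant is determined, whereas a complete theory prescribes this for all constants.

Our main tool is a sign attached to three elements of a circuit. The expression defining it is familiar from the Tutte group of Dress and Wenzel [9], where it has a fixed value by definition. In our tables it can vary. The central step is to prove that, at any one row, it cannot vary within a 3-connected matroid.

## 3 Single-Agent Theories

Fix a finite set $\mathbb C$ of constants. We first recall the logic from [10].

**Definition 1 (Syntax and Semantics).** Formulas are given by
$$\varphi::=\top\mid\neg\varphi\mid\varphi\wedge\varphi\mid Kv(c)\mid[c]\varphi .$$
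A model consists of a non-empty set of worlds, a set of values, and a value $s(c)$ for each world $s$ and constant $c$. The formula $Kv(c)$ holds at $s$ if all worlds agree with $s$ on $c$. The formula $[c]\varphi$ holds at $s$ if $\varphi$ holds at $s$ after deleting the worlds that disagree with $s$ on $c$.

Write $Kv(X,d)$ for $[c_1]\dots[c_k]Kv(d)$, where $X=\{c_1,\dots,c_k\}$. Every formula is equivalent to a boolean combination of these [10, Lemma 2]. A *complete theory* is a maximally consistent set $\Gamma$. It is determined by the closure operator
$$\mathrm{cl}_\Gamma(X)=\{d: Kv(X,d)\in\Gamma\}.$$

**Definition 2 (Knowability).** A complete theory is *knowable with $q$ values* if it is true at every world of some model with at most $q$ values.

Worlds with the same values can be identified, so we work with tables. Unless stated otherwise, values lie in $\mathbb Z_3$.

**Definition 3 (Realization).** A *table* on $E$ is a non-empty set $S\subseteq\mathbb Z_3^E$ of rows. For $X\subseteq E$, the *$X$-class* of $s$ consists of the rows agreeing with $s$ on $X$. The table *realizes* a closure operator $\mathrm{cl}$ if, for all $s\in S$, $X\subseteq E$ and $d\in E$,
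$$d\in\mathrm{cl}(X)\iff d\text{ is constant on the }X\text{-class of }s.$$

Thus $\Gamma$ is knowable with three values iff some table realizes $\mathrm{cl}_\Gamma$. We may rename the values in each column separately. Every such renaming is an affine map of $\mathbb Z_3$.

Our matroid terminology follows [14]. In $U_{k,n}$ there are $n$ elements and every $k$-set is a basis. A *triangle* is a circuit with three elements. We use the following published results.

- **(M1)** A matroid is binary iff it has no $U_{2,4}$-minor [18].
- **(M2)** Suppose that each hyperplane $H$ is assigned a vector in $F^E$ with zero set $H$. If any three hyperplanes through a flat of corank two have linearly dependent vectors, then the matroid is representable over the field $F$ [18].
- **(M3)** Let $X,Y$ be disjoint independent sets, each with at least two elements, in a 3-connected matroid $M$. There is a set $I$ disjoint from both such that, in $M/I$, both are independent and $X\cup Y$ has rank at most $|X|+|Y|-2$. This is a case of Tutte's Linking Theorem in the form of [12], see [14, Section 8.5].
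- **(M4)** A 3-connected matroid with a $U_{2,4}$-minor and no minor isomorphic to the whirl $\mathcal W^3$ can be built from $U_{2,4}$ by single-element extensions and coextensions, staying 3-connected throughout. This is a case of the Splitter Theorem [15].
- **(M5)** Any two elements of a 3-connected non-binary matroid lie in a common $U_{2,4}$-minor [16].
- **(M6)** A connected matroid with at least three elements is the 2-sum of a tree of 3-connected matroids, each with at least three elements. The sum over any subtree is isomorphic to a minor, and 2-sums preserve representability over a given field [14, Sections 7.1 and 8.3].

**Lemma 1.**

1. *Every closure operator realized by a table is that of a matroid.*
2. *If $S$ realizes $M$ and $X,Y$ are disjoint, then the projection of any $X$-class onto $Y$ realizes $(M/X)|Y$.*
3. *A table realizes a matroid iff the set on which any two rows agree is a flat and, for each row $s$ and hyperplane $H$, some row agrees with $s$ exactly on $H$.*

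*Proof.* For (1), suppose that exchange fails, so that $d\in\mathrm{cl}(X+c)\setminus\mathrm{cl}(X)$ and $c\notin\mathrm{cl}(X+d)$. An $X$-class contains two values of $d$, and each occurs there with two values of $c$. Since $c$ determines $d$ on this class, $c$ takes four values, which is impossible.

For (2), the $Z$-classes of the projection are the projections of the $(X\cup Z)$-classes.

For (3), agreement sets in a realization are closed by definition. A row that agrees with $s$ on $H$ and differs somewhere else therefore agrees exactly on $H$. The converse holds because every flat is an intersection of hyperplanes. ∎

We call the tables in (2) *minor tables*. We call $U_{2,5}$, $U_{3,5}$ and $U_{3,6}$ *exceptional*. They are neither binary nor ternary.

**Lemma 2 (Constructions).** *Binary matroids are realized with two values. Ternary and exceptional matroids are realized with three. The matroids realized with three values are closed under direct sums and under 2-sums with ternary matroids.*

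*Proof.* The row space of a representing matrix realizes its matroid, because each $X$-class is a coset of the subspace vanishing on $X$.

Put a zero column in front of the five columns of Table 1. The result is the classical generalized Hadamard matrix of order six over $\mathbb Z_3$. It is symmetric, and the difference of any two of its rows contains each value twice. Take the eighteen vectors $h+(\lambda,\dots,\lambda)$, where $h$ is a row and $\lambda\in\mathbb Z_3$. Any two agree in zero or two columns. Given $h$ and distinct columns $i,j$, symmetry gives another row $h'$ with $h'_i-h'_j=h_i-h_j$. So each translate of $h$ agrees with a translate of $h'$ exactly on $\{i,j\}$. By Lemma 1(3) we have realized $U_{3,6}$, and hence its minors.

Direct sums are realized by products of tables.

Finally, let $S$ realize $N$, and let $L$ be the row space of a ternary representation of $N'$, where $N$ and $N'$ share only the basepoint $p$. Consider
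$$\{(s,u)\in S\times L: s(p)=u(p)\}.$$
Its agreement sets meet both sides in flats, so they are flats of the parallel connection. A hyperplane of the parallel connection that contains $p$ contains one whole side, and we obtain it by changing the row on the other side. Any other hyperplane is $H\cup H'$, where $H$ and $H'$ are hyperplanes of $N$ and $N'$ avoiding $p$. Choose $t\in S$ agreeing with $s$ exactly on $H$, and add to $u$ the vector of $L$ with zero set $H'$ and $p$-entry $t(p)-s(p)$. Thus the parallel connection is realized. Deleting $p$ gives the 2-sum. ∎

We will show that these constructions give everything, starting in rank two.

A realization of $U_{2,3}$ is a *partial Latin square*: a set of triples in which any two entries determine the third. If it has nine triples it is a Latin square. The Latin squares of order three are the sets $\{(x,y,z):\alpha x+\beta y+\gamma z=\delta\}$ with $\alpha,\beta,\gamma\in\{1,-1\}$.

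The *tetracode* is $\{(x,i,i+x,i-x):x,i\in\mathbb Z_3\}$. Any two of its rows agree in exactly one column, and any three of its columns form a Latin square.

**Lemma 3 (Rank Two).** *A realization of $U_{2,k}$ with $k\ge4$ has at least five rows and is of one of two types.*

- **(T)** *$k=4$ and, up to renaming values and reordering columns, it lies in the tetracode.*
- **(K)** *$k\le5$, it has six rows, and each column takes each value twice.*

*Proof.* Distinct rows agree in at most one column, so every class of a column has two or three rows. Each row has a different partner in each column, so there are at least $k+1$ rows. If all classes have two rows, the number of rows is even and at most six. This gives (K).

Otherwise we may assume that $(0,i,\dots,i)$ is a row for each $i\in\mathbb Z_3$. Every other row has a non-zero first entry, and its remaining entries are pairwise distinct. So $k=4$, and every other row has the form $(x,i,i+y,i-y)$ with $x,y\neq0$.

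Two such rows with opposite $y$ agree in one of the last three columns. Hence $y$ is a function of $x$. This function is injective, since each value of $x$ that occurs needs two rows and each $y$ allows only three. After renaming, $x=y$. ∎

**Proposition 1.** *A complete theory is knowable with two values iff its closure operator is that of a binary matroid.*

*Proof.* A two-valued realization of $U_{2,4}$ would have at most four rows, against Lemma 3. Now apply Lemmas 1 and 2 and (M1). ∎

To tell the two types apart inside a larger table we introduce signs. Let $S$ realize $M$, let $s\in S$, and let $a,b$ be distinct elements of a circuit $C$. Since $C-a$ is independent, some row $t$ agrees with $s$ on $C\setminus\{a,b\}$ but not on $b$. Call $t$ a *witness*.

On the $(C\setminus\{a,b\})$-class of $s$ the columns $a$ and $b$ determine each other. So $t$ also differs from $s$ on $a$, and
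$$\theta_C(a,b)=(t(a)-s(a))\,(t(b)-s(b))\in\{1,-1\}$$
does not depend on $t$: another witness changes both factors or neither.

**Definition 4 (Signs).** The *sign* at $s$ of three distinct elements of $C$ is
$$\varepsilon_C(a,b,c)=\theta_C(a,b)\,\theta_C(b,c)\,\theta_C(c,a).$$
We call the sign $1$ *even* and the sign $-1$ *odd*. A table is *even* if all signs at all its rows are even.

Each column contributes two factors, so renaming values does not change signs. Nor does passing to a subset of the rows that realizes the same matroid.

Signs also pass to minor tables. Let $C'$ be a circuit of $(M/X)|Y$. There is a circuit $C$ of $M$ with $C'\subseteq C\subseteq C'\cup X$. For every such $C$, a witness for $C'$ in the $X$-class of $s$ is a witness for $C$, so the triples of $C'$ have the same signs in both. We use this without further comment.

**Lemma 4.**

1. *A realization of $U_{2,3}$ that lies in a Latin square has odd sign at every row. This applies whenever some column has two classes with three rows each.*
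2. *In type (T) all signs are odd. In type (K) all signs are even.*
3. *In a realization of a matroid of rank two, all triangles have the same sign at any given row.*

*Proof.* For (1), the three factors of the sign are $-\alpha\beta$, $-\beta\gamma$ and $-\gamma\alpha$. Two full classes form a $2\times3$ Latin rectangle, and any further triple must belong to its unique completion.

For (2), type (T) is covered by (1). In type (K) the columns give disjoint perfect matchings on six rows. If there are four, the unused pairs form a fifth. Two disjoint perfect matchings on six points form a 6-cycle. So the matchings of any three columns $a,b,c$ form the complement of a 6-cycle, which is the triangular prism.

Let $t_a,t_b,t_c$ be the partners of $s$ in these matchings. The sign is the product of
$$(t_a(c)-s(c))\,(t_b(c)-s(c))$$
and the two analogous terms. The displayed term is $1$ iff $t_a$ and $t_b$ are adjacent in the prism. Each vertex of the prism lies on exactly one 3-cycle. So one term is $1$ and two are $-1$.

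For (3), parallel columns are renamings of each other, so we may assume that the matroid is $U_{2,k}$. If $k\le3$ there is at most one triangle. Otherwise use (2). ∎

Now let $C$ be a circuit and $f\in\mathrm{cl}(C)\setminus C$. The restriction to $C+f$ has corank two and no coloops, so its circuits are the complements of its series classes. One series class is $\{f\}$. The others partition $C$, and we call them the *blocks* of $f$.

**Lemma 5.** *Let $Z$ be a union of blocks of $f$. For distinct $a,b\in Z$ and distinct $c,d\in C\setminus Z$ we have $\varepsilon_C(a,c,d)=\varepsilon_C(b,c,d)$ at every row.*

*Proof.* Restrict to $C+f$ and contract $C\setminus\{a,b,c,d\}$. We obtain a matroid $N$ of rank three on $\{a,b,c,d,f\}$, whose series classes are the traces of the old ones.

For $x\in\{a,b,c,d\}$ let $\sigma_x$ be the common sign of the triangles of $N/x$, given by Lemma 4(3). It is the sign in $C$ of $\{a,b,c,d\}-x$, so we must show $\sigma_a=\sigma_b$. Note that $\sigma_a\sigma_b\sigma_c\sigma_d=1$, since each factor $\theta$ occurs twice.

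If $a,b$ lie in one block, then $\{c,d,f\}$ is a triangle of $N$. It remains a triangle in $N/a$ and in $N/b$, so $\sigma_a=\sigma_b$.

If $c,d$ lie in one block, then likewise $\sigma_c=\sigma_d$, and the product formula gives $\sigma_a=\sigma_b$.

Otherwise $N\cong U_{3,5}$. Then $\sigma_f$ is defined as well, and any four of the five signs have product $1$. So all five are equal. ∎

The next proof uses modules of graphs, which go back to Gallai [11].

**Lemma 6 (Constant Sign).** *If a table realizes a 3-connected matroid $M$ with at least four elements, then at each row all signs are equal.*

*Proof.* Fix a row. We first show that all triples of one circuit $C$ have the same sign. Assume $|C|\ge4$, fix $d\in C$, and put $V=C-d$. Give each pair $\{a,c\}\subseteq V$ the colour $\varepsilon_C(a,c,d)$.

A *module* is a set $Z\subseteq V$ such that each element of $V\setminus Z$ is joined to all of $Z$ in one colour. Two sets *overlap* if they meet and neither contains the other. We claim:

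> (∗) Every $X\subsetneq V$ with $|X|\ge2$ is overlapped by a module.

Apply (M3) to $X$ and $Y=C\setminus X$. Choose a maximal $J\subseteq I$ such that $C$ still has rank $|C|-1$ in $M/J$, and take $f\in I\setminus J$. In $M/J$ the set $C$ is a circuit, and $f$ is a non-loop in its closure. Since $X$ and $Y$ stay independent when $f$ is contracted, neither spans $f$.

It follows that $Y$ is not contained in a block of $f$, since the complement of that block would be a circuit through $f$ inside $X+f$. The same holds for $X$. Pick two elements of $X$ in different blocks and two elements of $Y$ in different blocks. Some union of blocks $Z$ separates both pairs, and by taking complements we may assume $d\notin Z$. Then $Z$ overlaps $X$, and it is a module by Lemma 5. This proves (∗).

Applying (∗) to a pair shows that there is a proper module with at least two elements. Let $X$ be a maximal one, and let $Z$ be a module overlapping it. Their union is a module, so $X\cup Z=V$. Take $v\in X\setminus Z$ and $u\in X\cap Z$, and let $\sigma$ be the colour of $\{v,u\}$. For $x\in X$ and $w\in V\setminus X$, the pairs $\{x,w\}$, $\{v,w\}$ and $\{v,u\}$ have the same colour. So the graph of pairs with colour $-\sigma$ is disconnected.

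Suppose that this graph has a component $K$ with at least two vertices. By (∗), some module $Z'$ overlaps $K$. Some vertex of $K\setminus Z'$ is adjacent to a vertex of $K\cap Z'$, hence to all of $Z'$, including a vertex outside $K$. This is impossible, so all pairs have colour $\sigma$. As $d$ was arbitrary, all triples of $C$ have one sign $\varepsilon(C)$.

We now compare different circuits. All of them have at least three elements. Let $C,C'$ be the fundamental circuits of distinct elements $x,y$ with respect to a basis $B$.

If they share two elements $a,b$, then $\{a,b,x\}$ and $\{a,b,y\}$ are triangles of $M/(B\setminus\{a,b\})$. Lemma 4(3) gives $\varepsilon(C)=\varepsilon(C')$.

Suppose that they share just one element $b$. Take a circuit $C''\subseteq(C\cup C')-b$. Deleting any element from $C\cup C'$ leaves only one circuit, so $C''$ contains both $C-b$ and $C'-b$. Now $C$ and $C''$ are fundamental circuits for the basis $B-b+x$ and share at least two elements. Thus $\varepsilon(C)=\varepsilon(C'')$, and symmetrically $\varepsilon(C')=\varepsilon(C'')$.

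Since $M$ is connected, any two fundamental circuits of $B$ are linked by a chain of intersecting ones, so they all have the same sign. Two bases that differ by one exchange have a common fundamental circuit, and every circuit is fundamental for some basis. The lemma follows. ∎

**Lemma 7.** *If a table realizes $M$ and all signs at some row are odd, then $M$ is ternary.*

*Proof.* Rename values so that this row is zero. For each hyperplane $H$ choose a row with zero set $H$. We check (M2).

Consider three hyperplanes through a flat $L$ of corank two. Their rows lie in the $L$-class of zero. On this class the columns of $L$ vanish, and columns that are parallel in $M/L$ agree up to sign. So we may assume that the matroid is $U_{2,k}$.

If $k\ge4$, the table has type (T) by Lemma 4(2). It lies in an affine plane through zero, so any three rows are dependent.

If $k=3$, the three rows form a matrix with zero diagonal and all other entries $\pm1$. Its determinant is a sum of two terms $\pm1$ whose product is the sign. As the sign is $-1$, the determinant vanishes. ∎

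We can now classify the indecomposable parts.

**Lemma 8.** *Suppose that a table realizes a 3-connected matroid $M$ that is not ternary. Then the table is even, and $M$ is binary or exceptional.*

*Proof.* The table is even by Lemmas 6 and 7. So every minor table for $U_{2,4}$ has type (K). Lemma 3 excludes a $U_{2,6}$-minor. We exclude four more minors.

The matroids $P_6$, $Q_6$ and $\mathcal W^3$ are simple of rank three on $\{1,\dots,6\}$. Their lines with more than two points are, respectively, the first one, the first two and all three of
$$\{1,2,3\},\quad\{3,4,5\},\quad\{5,6,1\}.$$
Each has two elements $a,a'$ that lie on exactly one such line each. Contracting either leaves four parallel classes. Hence, on any $a$-class or $a'$-class, every other column takes three values.

Let $\{a,b,c\}$ be the line through $a$. Then $a$ takes three values, and each occurs with three values of $b$. So the projection onto $\{a,b,c\}$ is a Latin square. Its sign is odd, a contradiction.

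Next consider an even table for $U_{4,6}$. Each class of two columns has type (K). Thus the $J$-classes have $54,18,6,2$ rows for $|J|=0,1,2,3$, and one row for $|J|\ge4$. We use one of Delsarte's inequalities [8]. With $[\cdot]$ denoting an indicator, the matrix
$$G(s,t)=\prod_c\bigl(3\,[s(c)=t(c)]-1\bigr)$$
is positive semidefinite, being an entrywise product of positive semidefinite matrices. But expanding the product shows that each row sum is
$$54-6\cdot3\cdot18+15\cdot9\cdot6-20\cdot27\cdot2+15\cdot81-6\cdot243+729=-54,$$
a contradiction.

Suppose that $M$ is not binary. By (M1) and (M4) it is built from $U_{2,4}$ through 3-connected extensions and coextensions. We show that these never leave the family $\{U_{2,4},U_{2,5},U_{3,5},U_{3,6}\}$. Both this family and the excluded family $\{U_{2,6},U_{4,6},P_6,Q_6\}$ are closed under duality. So it suffices to consider extensions, which are simple and preserve rank.

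- The extension of $U_{2,4}$ is $U_{2,5}$, and that of $U_{2,5}$ is $U_{2,6}$.
- A new point of $U_{3,5}$ lies on zero, one or two old lines. This gives $U_{3,6}$, $P_6$ or $Q_6$.
- If a new point of $U_{3,6}$ lies on no old line, we get $U_{3,7}$, which has a $U_{2,6}$-minor. If it lies on an old line, deleting an old point off that line gives $P_6$ or $Q_6$.

Since $U_{2,4}$ is ternary, $M$ is exceptional. ∎

It remains to see which parts can be combined. Let $R$ be the matroid on $\{a,b,c,x,y\}$ obtained from $U_{2,4}$ by replacing one element with a series pair $\{x,y\}$.

**Lemma 9.** *Let $S$ realize $R$, and suppose that all triples containing both $x$ and $y$ are even at all rows. Then $x$ takes only two values on more than half of the $y$-classes.*

*Proof.* The $x$-classes and $y$-classes realize $U_{2,4}$. Each $a$-class projects injectively to an even realization of $U_{2,3}$ on $\{x,y,b\}$. Let $P$ be the projection of $S$ onto $\{a,b,c\}$. We first show that $P$ lies in a Latin square.

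Suppose that some $x$-class or $y$-class has type (T). Its projection $Q\subseteq P$ lies in a Latin square and has at least five triples. So $a$ or $b$ takes three values in $Q$, each at least twice. Two triples with a common entry leave only one possibility for a third triple with that entry. Hence $P$ lies in the same Latin square.

Otherwise all these classes have type (K). Then there are three $y$-classes, each containing every value of $a$ twice. So there are three $a$-classes with six rows each. By Lemma 4(1), $b$ takes three values on each of them. Thus $P$ has nine triples and is itself a Latin square.

It follows that the triangle $\{a,b,c\}$ is odd at all rows. So all $x$-classes and $y$-classes have type (T).

On a Latin square of order three, being equal or differing in all entries is an equivalence relation with three classes. Indeed, it means differing by a multiple of $(\alpha,\beta,\gamma)$. For $t\in S$ let $p(t)$ be the class of its projection, and put
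$$W=\{(t(x),t(y),p(t)):t\in S\}.$$
Distinct rows of the tetracode agree in exactly one column. So two rows of a $y$-class agree on $x$ iff they agree on $p$, and the same holds with $x$ and $y$ exchanged. Hence $W$ is a partial Latin square.

Two rows of an $a$-class agree on $p$ iff they agree on $b$. So the image of each $a$-class in $W$ is an even realization of $U_{2,3}$. These images cover $W$, and therefore $W$ is an even realization too.

By Lemma 4(1), at most one value of $y$ occurs with three values of $x$. If there is none, we are done. If there is one, then $y$ takes three values, since otherwise each value of $x$ would occur with both values of $y$. So two of the three $y$-classes are as required. ∎

**Theorem 1 (Three Values).** *A complete theory $\Gamma$ over finitely many constants is knowable with three values iff $\mathrm{cl}_\Gamma$ is the closure operator of a matroid in which every component is obtained from a binary, ternary or exceptional matroid by zero or more successive 2-sums with ternary matroids.*

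*Proof.* Sufficiency is Lemma 2. For necessity, by Lemma 1 it is enough to consider a connected matroid $M$ that is realized by a table and is not ternary.

Decompose $M$ as in (M6). Some node is not ternary. Let $T$ be the smallest subtree containing all non-ternary nodes. Then $M$ is obtained from the sum over $T$ by 2-sums with ternary matroids. If $T$ is a single node, we are done by Lemma 8. If all nodes of $T$ are binary, their sum is binary and we are done again. So suppose that $T$ has at least two nodes, including a non-binary node $N$. We derive a contradiction using two observations.

First, inner nodes of a path in the tree can be omitted by taking minors. The two basepoints of such a node lie on a circuit, so the node can be reduced to a parallel pair.

Second, consider a table for $N_0\oplus_2N'$ with basepoint $p$, where $N'$ is 3-connected and not ternary. Any triple of a circuit with two elements in $N'$ and one element $z$ in $N_0$ is even. To see this, contract the other elements of the circuit that lie in $N_0$, and delete the rest of $N_0$ except $z$. What remains is a copy of $N'$ with $z$ in place of $p$, and Lemma 8 applies. Note also that $N'$ has a triangle $\{p,x,y\}$ as a minor, since it is simple and connected.

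*Case 1: $N$ is not ternary.* Then $N$ is exceptional. The tree has another non-ternary node $N'$, so $M$ has a minor $N\oplus_2N'$. Reduce $N$ to $U_{2,4}$ on $\{p,a,b,c\}$ and $N'$ to a triangle $\{p,x,y\}$. We obtain a table for $R$.

By the second observation, this table satisfies the hypothesis of Lemma 9. By the same observation applied to $N$, the triple $\{a,b,x\}$ is even at all rows. So every $y$-class has type (K), and $x$ takes three values on each. This contradicts Lemma 9.

*Case 2: $N$ is ternary.* The leaves of $T$ are not ternary, so $N$ lies on a path between non-ternary nodes $N'$ and $N''$. By (M5) and the first observation, $M$ has a minor
$$N'\oplus_2U_{2,4}\oplus_2N''.$$
Reduce $N'$ and $N''$ to triangles. We obtain a matroid on $\{a,b,x,y,x',y'\}$, namely $U_{2,4}$ with two elements replaced by the series pairs $\{x,y\}$ and $\{x',y'\}$. In its minor table, all triples containing either pair are even.

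Apply Lemma 9 within each $y'$-class, with $x'$ in the role of $c$. It shows that $x$ takes only two values on more than half of the $\{y,y'\}$-classes. By symmetry the same holds for $x'$. So on some $\{y,y'\}$-class both take only two values, and this class has at most four rows. But it realizes $U_{2,4}$, which contradicts Lemma 3. ∎

**Example 2.** Suppose that any $k$ of $n$ constants reveal all the others, while fewer than $k$ reveal no other, where $2\le k\le n-2$. This is the 3-connected non-binary matroid $U_{k,n}$. It can be known with three values exactly when $(k,n)$ is $(2,4)$, $(2,5)$, $(3,5)$ or $(3,6)$.

**Example 3.** The Fano matroid $F_7$ is representable only in characteristic two. The ternary non-Fano matroid $F_7^-$ is representable only in other characteristics. So $F_7\oplus_2F_7^-$ is representable over no field, yet it can be known with three values. On the other hand, $F_7\oplus_2U_{2,5}$ cannot be known with three values, although each summand can.

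The class in Theorem 1 is closed under matroid duality, because duality commutes with direct sums and 2-sums and preserves the binary, ternary and exceptional matroids. This symmetry is not apparent from Definition 3.

## 4 Multi-Agent Theories

Fix a finite non-empty set $I$ of agents. Multi-agent PIL [10] has an operator $Kv_i$ for each $i\in I$, and its models have an equivalence relation $\sim_i$ for each agent. The formula $Kv_i(d)$ holds at $s$ if $d$ is constant on the $\sim_i$-class of $s$. Inspection restricts the model as before.

Again every formula is equivalent to a boolean combination of formulas $Kv_i(X,d)$. So a complete theory $\Gamma$ is determined by one closure operator $\mathrm{cl}^i_\Gamma$ for each agent.

**Definition 5.** A complete multi-agent theory *can be common knowledge with $q$ values* if it is true at all worlds of some multi-agent model with at most $q$ values.

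The agents share one valuation, but this creates no further obstruction.

**Theorem 2.** *For finitely many agents and constants, a complete theory $\Gamma$ can be common knowledge with three values iff every $\mathrm{cl}^i_\Gamma$ satisfies the condition of Theorem 1. It can be common knowledge with two values iff every $\mathrm{cl}^i_\Gamma$ is the closure operator of a binary matroid.*

*Proof.* Let $q\in\{2,3\}$. If $\Gamma$ holds at all worlds, then the valuations in any $\sim_i$-class form a table realizing $\mathrm{cl}^i_\Gamma$.

Conversely, let $S_i\subseteq\mathbb Z_q^{\mathbb C}$ realize $\mathrm{cl}^i_\Gamma$. Take as worlds all tuples $(v,(s_j)_{j\in I})$ with $v\in\mathbb Z_q^{\mathbb C}$ and $s_j\in S_j$, and let $c$ have the value $v(c)$. Put
$$(v,(s_j))\sim_i(v',(s'_j))\iff v-s_i=v'-s'_i\ \text{ and }\ s_j=s'_j\text{ for all }j\ne i.$$
The valuations in each $\sim_i$-class form a translate of $S_i$, which also realizes $\mathrm{cl}^i_\Gamma$. Hence $\Gamma$ holds everywhere. Now apply Theorem 1 and Proposition 1. ∎

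## 5 Future Work

The next case is four values. The example with $c$ and $d$ in the introduction shows that the closure operator then need not be a matroid. Our signs also depend on there being exactly two alternatives to the actual value, so a different invariant is needed.

By Lemma 1, the matroids in Theorem 1 form a minor-closed class. We have not determined its excluded minors, nor whether there are finitely many. A finite list would describe the theories that cannot be known with three values by finitely many patterns of inspections.

Finally, our results concern complete theories. An agent may know $[c](Kv(d)\vee Kv(e))$ without knowing which disjunct will hold, as in [10, Example 4]. Different worlds may then have different closure operators. Which incomplete theories can be known with few values remains open.

## References

1. Armstrong, W.W.: Dependency structures of data base relationships. IFIP Congress (1974)
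2. Baltag, A., van Benthem, J.: A simple logic of functional dependence. J. Philos. Logic 50, 939–1005 (2021)
3. Beimel, A., Chor, B.: Universally ideal secret-sharing schemes. IEEE Trans. Inform. Theory 40 (1994)
4. Beimel, A., Franklin, M.: Weakly-private secret sharing schemes. TCC (2007)
5. Beimel, A., Ishai, Y., Kushilevitz, E., Li, H.: Cryptography with weak privacy. IACR ePrint 2025/1978
6. Brickell, E.F., Davenport, D.M.: On the classification of ideal secret sharing schemes. J. Cryptology 4 (1991)
7. Chee, Y.M., Zhang, H., Zhang, X.: Complexity of dependencies in bounded domains, Armstrong codes, and generalizations. arXiv:1906.06070
8. Delsarte, P.: An algebraic approach to the association schemes of coding theory. Philips Res. Rep. Suppl. 10 (1973)
9. Dress, A.W.M., Wenzel, W.: Geometric algebra for combinatorial geometries. Adv. Math. 77 (1989)
10. van Eijck, J., Gattinger, M., Wang, Y.: Knowing values and public inspection. arXiv:1609.03338 (2016)
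11. Gallai, T.: Transitiv orientierbare Graphen. Acta Math. Acad. Sci. Hungar. 18 (1967)
12. Geelen, J., Gerards, B., Whittle, G.: Excluding a planar graph from GF(q)-representable matroids. J. Combin. Theory Ser. B 97 (2007)
13. Matúš, F.: Matroid representations by partitions. Discrete Math. 203 (1999)
14. Oxley, J.: Matroid Theory, 2nd edn. Oxford University Press (2011)
15. Seymour, P.D.: Decomposition of regular matroids. J. Combin. Theory Ser. B 28 (1980)
16. Seymour, P.D.: On minors of non-binary matroids. Combinatorica 1 (1981)
17. Simonis, J., Ashikhmin, A.: Almost affine codes. Des. Codes Cryptogr. 14 (1998)
18. Tutte, W.T.: A homotopy theorem for matroids, I and II. Trans. Amer. Math. Soc. 88 (1958)
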